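\documentclass[12pt]{article}

\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\xb}{{\bm{x}}}
\newcommand{\Xb}{{\bm{X}}}
\newcommand{\betab}{{\bm{\beta}}}
\newcommand{\alphab}{{\bm{\alpha}}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A short proof of identifiability for the\\ mixture of partially linear experts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identifiability of a mixture of experts is usually proved in two stages. A theorem on mixtures without covariates is applied at each covariate value, and a second argument shows that the resulting labels fit together. Hwang, Seo and Oh treated the mixture of partially linear experts in this way. We give a three-paragraph proof of their theorem that invokes no result on mixtures. The experts are sorted by their tails before the two models are compared, so the labels never need to be reconciled. The proof also dispenses with one of the original covariate conditions.
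\end{abstract}

\noindent{\small\textbf{\textit{Keywords:}} Identifiability, Label switching, Mixture of experts, Partially linear models}

\section{Introduction}

\citet{teicher1963} proved that finite normal mixtures are identifiable, by ordering the components and cancelling them one at a time. \citet{yakowitz1968} then showed that identifiability of finite mixtures amounts to linear independence of the component family. Results for mixtures of regressions followed, including those of \citet{hennig2000}, \citet{huang2012} and \citet{huang2013}. Covariates bring a new difficulty, since the matching between the components of two models may change from one covariate value to another.

For the mixture of linear experts (MoE) of \citet{jacobs1991}, \citet{jiang1999} reduced identifiability to a nondegeneracy condition. This requires linear independence of the distinct experts of both models taken together, and must be verified separately; see \citet{chamroukhi2016} and \citet{skhosana2026} for applications. \citet{nguyen2023} gave a version for Gaussian experts. Recently, \citet{oh2026} treated Gaussian scale mixture errors by proving a lemma without covariates and then extending it to the regression model.

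\citet{hwang2024} proposed the mixture of partially linear experts (MoPLE), which adds covariate-dependent weights to the model of \citet{wu2017}. Their proof of identifiability applies Lemma 1 of \citet{huang2012} at almost every covariate value, which produces one permutation for each value. A case analysis involving null sets and a condition on the dependence between the covariates is then used to show that these permutations agree.

In this paper, we choose the labels first. Each model is sorted on its own at a single point, and the order stays valid on a small ball. On that ball the two models agree term by term, because a polynomial that tends to zero is zero. We therefore need no auxiliary identifiability or linear independence theorem, no family of permutations, and no case analysis.

The ingredients are classical, and our contribution is their arrangement. The ordering by variance and mean and the successive cancellation are due to \citet{teicher1963}. For two components, \citet{slud2022} reads the weight, mean and variance from one quadratic, much as we do. Local arguments in the covariate also have precedents. \citet{huang2013} exclude label switching between crossings of the component curves, \citet{kitamura2018} take limits of transforms near a fixed covariate value, and \citet{oh2026} compare linear functions on an open set.

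Section 2 states the theorem and proves it. Section 3 considers dependent covariates, and Section 4 closes with a discussion.

\section{Identifiability of partially linear experts}

\subsection{Mixture of partially linear experts}

Let $Y$ be a response, and let $\Xb\in\R^p$ and $U\in\R$ be covariates. Writing $\phi(\cdot\,;\mu,\sigma^2)$ for the $N(\mu,\sigma^2)$ density, MoPLE specifies
\begin{equation}\label{model}
p(y\mid\xb,u)=\sum_{c=1}^C\pi_c(\xb)\,\phi(y;\xb^\top\betab_c+g_c(u),\sigma_c^2),
\qquad
\pi_c(\xb)=\frac{e^{\alpha_{0c}+\xb^\top\alphab_c}}{\sum_{j=1}^C e^{\alpha_{0j}+\xb^\top\alphab_j}},
\end{equation}
where $\sigma_c^2>0$, the functions $g_c$ are unknown, and $\alpha_{0C}=0$, $\alphab_C=\bm 0$. Theorem 1 of \citet{hwang2024} asserts that \eqref{model} is identifiable up to relabeling, for almost all $(\xb,u)\in\R^{p+1}$, under the following conditions.
\begin{enumerate}
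\item[(A1)] Each $g_c$ is continuous.
\item[(A2)] The pairs $(\betab_c,\sigma_c^2)$, $c=1,\ldots,C$, are distinct.
\item[(A3)] No coordinate of $\Xb$ is a constant or a function of $U$.
\item[(A4)] The support $\mathcal X$ of $\Xb$ contains a nonempty open set $O\subset\R^p$.
\end{enumerate}

To spell out the conclusion, take a second model with $K$ experts that also satisfies (A2), and mark its parameters by tildes. As in \citet{hwang2024}, the starting point is the identity
\begin{equation}\label{equal}
\sum_{c=1}^C\pi_c(\xb)\,\phi(y;\xb^\top\betab_c+g_c(u),\sigma_c^2)
=\sum_{k=1}^K\tilde\pi_k(\xb)\,\phi(y;\xb^\top\tilde\betab_k+\tilde g_k(u),\tilde\sigma_k^2),
\quad y\in\R,
\end{equation}
in which $\xb$ ranges over $\mathcal X$ for each given $u$. Identifiability means that \eqref{equal} forces $K=C$ and, for a single permutation $\tau$ and all $c$,
\begin{gather}
\betab_c=\tilde\betab_{\tau(c)},\qquad \sigma_c^2=\tilde\sigma_{\tau(c)}^2,\qquad g_c(u)=\tilde g_{\tau(c)}(u),\label{experts}\\
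\alpha_{0c}=\tilde\alpha_{0\tau(c)}-\tilde\alpha_{0\tau(C)},\qquad
\alphab_c=\tilde\alphab_{\tau(c)}-\tilde\alphab_{\tau(C)}.\label{gates}
\end{gather}
Equation \eqref{gates}, written as in \citet{oh2026}, says that the gating coefficients are equal once both models use the same reference expert. The subtracted terms vanish when $\tau(C)=C$. They cannot be omitted in general, since for $C=2$ exchanging the labels reverses the signs of the gating coefficients.

\subsection{Proposed proof}

We prove a slightly more general statement, in which the open set may depend on $u$.

\begin{theorem}\label{main}
Let both models satisfy \textup{(A2)}, and let $\mathcal U\subset\R$ be nonempty. Suppose that, for each $u\in\mathcal U$, \eqref{equal} holds for all $\xb$ in a nonempty open set $O_u\subset\R^p$. Then $K=C$, and there is a unique permutation $\tau$ such that \eqref{experts} and \eqref{gates} hold for all $c$ and all $u\in\mathcal U$.
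\end{theorem}

\begin{proof}
Fix $u\in\mathcal U$. Within either model, two experts with the same variance have different slopes, so their means coincide only on a hyperplane. Choose $\xb_0\in O_u$ outside these finitely many hyperplanes. Sort the terms on each side of \eqref{equal} by decreasing variance, breaking ties by decreasing mean at $\xb_0$, and write the result as
\[
f_1+\cdots+f_C=\tilde f_1+\cdots+\tilde f_K .
\]
Strict inequalities between means persist near $\xb_0$, so both lists remain sorted for all $\xb$ in some open ball $B\subset O_u$.

Let $\xb\in B$. A term with mean $\mu$ and variance $\sigma^2$ is a positive multiple of $\exp\{-y^2/(2\sigma^2)+\mu y/\sigma^2\}$. Hence, in either list, the ratio of a later term to an earlier one tends to $0$ as $y\to+\infty$. Since the two sums are equal, $f_1/\tilde f_1\to1$. Thus $\log(f_1/\tilde f_1)$ is a polynomial in $y$ that tends to $0$, and so $f_1=\tilde f_1$ for all $y$. Cancel these two terms and repeat. All terms are positive, so neither list runs out before the other. Therefore $K=C$, and $f_j=\tilde f_j$ for all $j$, all $y$ and all $\xb\in B$.

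Let $\tau$ pair the experts that occupy the same position in the two lists. A weighted normal density determines its weight, mean and variance. Hence $\sigma_c^2=\tilde\sigma_{\tau(c)}^2$ and, on $B$,
\[
\xb^\top\betab_c+g_c(u)=\xb^\top\tilde\betab_{\tau(c)}+\tilde g_{\tau(c)}(u),
\qquad
\log\frac{\pi_c(\xb)}{\pi_C(\xb)}=\log\frac{\tilde\pi_{\tau(c)}(\xb)}{\tilde\pi_{\tau(C)}(\xb)}.
\]
All four expressions are affine in $\xb$, and comparing coefficients gives \eqref{experts} and \eqref{gates}. Finally, by (A2), $\tau(c)$ is the only index $k$ with $(\tilde\betab_k,\tilde\sigma_k^2)=(\betab_c,\sigma_c^2)$. So $\tau$ is unique and does not depend on $u$.
\end{proof}

\begin{corollary}[Theorem 1 of \citealp{hwang2024}]\label{hso}
Under \textup{(A1)--(A4)}, model \eqref{model} is identifiable up to relabeling. This remains true if \eqref{equal} is assumed only for Lebesgue almost all $(\xb,u)\in\mathcal X\times I$, where the domain $I$ of the functions $g_c$ and $\tilde g_k$ is $\R$ or any interval of positive length.
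\end{corollary}

\begin{proof}
For the first claim, take $O_u=O$. For the second, Fubini's theorem shows that, for almost every $u\in I$, \eqref{equal} holds almost everywhere on $O$, and hence on all of $O$ by continuity in $\xb$. Apply Theorem \ref{main} to these values of $u$. They are dense in $I$, so (A1) for both models gives $g_c=\tilde g_{\tau(c)}$ on all of $I$.
\end{proof}

Condition (A3) was not used, and (A1) served only to pass from almost every $u$ to every $u$.

\section{Practical issues}

In practice, data determine $p(y\mid\xb,u)$ only on the joint support of $(\Xb,U)$, which need not be a product set. Theorem \ref{main} still applies if, for almost every $u$ under the law of $U$, the conditional support of $\Xb$ given $U=u$ contains a nonempty open set. Indeed, suppose that two models give the same law for $(Y,\Xb,U)$. For almost every $u$, the set of $\xb$ satisfying \eqref{equal} is closed and has conditional probability one, so it contains the conditional support. Thus \eqref{experts} and \eqref{gates} hold for almost every $u$, and under (A1) on the whole support of $U$. This covers independent covariates satisfying (A4), as in the simulations of \citet{hwang2024}. It also covers any joint density that is positive on an open set and zero elsewhere.

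Conditions (A1)--(A4) alone do not suffice when \eqref{equal} is required only on the joint support, so the original theorem cannot be read in that sense. Let $\Xb$ be uniform on $[0,1]^2$ and $U=X_1+X_2$, so that (A3) and (A4) hold. Replacing each $\betab_c$ by $\betab_c+(1,1)^\top$ and each $g_c(u)$ by $g_c(u)-u$ changes the set of slopes but not the law of the data. This obstruction is familiar from partially linear regression \citep{robinson1988}.

Extending (A3) to linear combinations of the coordinates would not be enough either. Let $p=1$ and $X=U+D$, where $U$ is uniform on $[0,1]$ and $D$ is an independent Bernoulli$(1/2)$ variable. With equal weights and unit variances, consider the two models whose expert means are
\[
\{0,\ 1+(x-u)\}\qquad\text{and}\qquad\{2(x-u),\ 1-(x-u)\}.
\]
Both sets equal $\{0,1\}$ when $x-u=0$ and $\{0,2\}$ when $x-u=1$, so the laws agree. However, the slopes are $\{0,1\}$ in the first model and $\{2,-1\}$ in the second. This is the kind of label switching between design points studied by \citet{hennig2000}.

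\section{Discussion}

We have shown that MoPLE is identifiable by sorting the experts, cancelling them in order, and comparing affine functions. When all $\betab_c$ and $\alphab_c$ vanish, the theorem includes the identifiability of normal mixtures with distinct variances, so any self-contained proof must establish that fact. The second paragraph of our proof does so. The covariates, the gating network and the nonparametric functions add only the choice of a ball and a comparison of coefficients.

Since $u$ is held fixed throughout, Theorem \ref{main} and its proof are unchanged when $u$ ranges over an arbitrary set. They therefore cover the multivariate nonparametric component suggested by \citet{hwang2024}. On the other hand, the cancellation relies on normal errors, through the ordering of the tails and the polynomial log-density. Heavy-tailed experts call for a different argument.

\begin{thebibliography}{99}

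\bibitem[Chamroukhi(2016)]{chamroukhi2016}
Chamroukhi, F. (2016). Robust mixture of experts modeling using the $t$ distribution. \emph{Neural Networks}, 79:20--36.

\bibitem[Hennig(2000)]{hennig2000}
Hennig, C. (2000). Identifiability of models for clusterwise linear regression. \emph{Journal of Classification}, 17(2):273--296.

\bibitem[Huang et~al.(2013)]{huang2013}
Huang, M., Li, R., and Wang, S. (2013). Nonparametric mixture of regression models. \emph{Journal of the American Statistical Association}, 108(503):929--941.

\bibitem[Huang and Yao(2012)]{huang2012}
Huang, M. and Yao, W. (2012). Mixture of regression models with varying mixing proportions: a semiparametric approach. \emph{Journal of the American Statistical Association}, 107(498):711--724.

\bibitem[Hwang et~al.(2024)]{hwang2024}
Hwang, Y., Seo, B., and Oh, S. (2024). Mixture of partially linear experts. arXiv:2405.02905.

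\bibitem[Jacobs et~al.(1991)]{jacobs1991}
Jacobs, R.~A., Jordan, M.~I., Nowlan, S.~J., and Hinton, G.~E. (1991). Adaptive mixtures of local experts. \emph{Neural Computation}, 3(1):79--87.

\bibitem[Jiang and Tanner(1999)]{jiang1999}
Jiang, W. and Tanner, M.~A. (1999). On the identifiability of mixtures-of-experts. \emph{Neural Networks}, 12(9):1253--1258.

\bibitem[Kitamura and Laage(2018)]{kitamura2018}
Kitamura, Y. and Laage, L. (2018). Nonparametric analysis of finite mixtures. arXiv:1811.02727.

\bibitem[Nguyen et~al.(2023)]{nguyen2023}
Nguyen, H., Nguyen, T., and Ho, N. (2023). Demystifying softmax gating function in Gaussian mixture of experts. \emph{Advances in Neural Information Processing Systems}, 36. arXiv:2305.03288.

\bibitem[Oh et~al.(2026)]{oh2026}
Oh, S., Lachos, V.~H., and Seo, B. (2026). Semiparametric robust mixture of experts based on nonparametric maximum likelihood. arXiv:2608.04561.

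\bibitem[Robinson(1988)]{robinson1988}
Robinson, P.~M. (1988). Root-$N$-consistent semiparametric regression. \emph{Econometrica}, 56(4):931--954.

\bibitem[Skhosana and Nguyen(2026)]{skhosana2026}
Skhosana, S.~B. and Nguyen, H.~D. (2026). Shifted asymmetric Laplace mixtures of experts. arXiv:2605.02012.

\bibitem[Slud(2022)]{slud2022}
Slud, E. (2022). Identifiability of two-component normal mixture model. STAT 700 handout, University of Maryland.

\bibitem[Teicher(1963)]{teicher1963}
Teicher, H. (1963). Identifiability of finite mixtures. \emph{The Annals of Mathematical Statistics}, 34(4):1265--1269.

\bibitem[Wu and Liu(2017)]{wu2017}
Wu, X. and Liu, T. (2017). Estimation and testing for semiparametric mixtures of partially linear models. \emph{Communications in Statistics -- Theory and Methods}, 46(17):8690--8705.

\bibitem[Yakowitz and Spragins(1968)]{yakowitz1968}
Yakowitz, S.~J. and Spragins, J.~D. (1968). On the identifiability of finite mixtures. \emph{The Annals of Mathematical Statistics}, 39(1):209--214.

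\end{thebibliography}

\end{document}
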